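# The Limits of Robust Tests in Online Decision-Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health studies use bandit algorithms to personalize treatment, and later ask whether the treatment and the collected variables were of any use. A test of this question is robust if its level does not rest on a reward model. Existing power guarantees for such tests assume that the algorithm keeps exploring at a prescribed rate. In this work the algorithm is given, and may be deterministic or fail to converge. For binary rewards, we determine what the best robust test can achieve. For every algorithm with finite-dimensional policies, the smallest attainable level after $T$ rounds is $\exp\{-(1+o(1))I_T\}$ once $I_T\gg\log T$. Here $I_T/T$ is the mutual information between arm and reward, given the context, under the time-averaged policy. For two arms and an arbitrary algorithm, we give a necessary and sufficient condition for a consistent robust test to exist. LinUCB and linear Thompson sampling violate this condition in the standard linear model with diverse contexts. However long they run, they produce only a finite amount of model-free evidence that the arms differ at all.

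## 1 Introduction

A contextual bandit algorithm repeatedly sees a context, chooses an arm and observes a reward. In mobile health (mHealth), the context comes from a phone or a wearable device, the arms are interventions, and the reward is often an indicator of adherence. Interventions and data collection both burden the user, so investigators need to test whether they help.

In a randomized trial, such tests can remain valid when the reward model is wrong (Rosenblum and van der Laan, 2009). Kim, Yang and Kim (2022) sought the same protection for bandit data. They designed an actor-critic algorithm with a centered critic, and a test of the actor parameters that tolerates a misspecified critic. Their actor keeps every arm at a probability bounded away from zero, and so has linear regret against the best rule. They noted that no testing procedure had been established for upper confidence bound (UCB) or Thompson sampling algorithms.

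We study the general question: which bandit algorithms admit robust tests, and how much evidence do their data contain? Our contributions are the following.

- **The optimal error exponent (Theorem 1).** We propose a test that centers the critic at the time-averaged policy. It is valid in finite samples for every reward function, and needs neither positive propensities nor convergence. No test has a better exponent, including the leading constant. The result covers the hypothesis that the arms are equivalent and, for two arms, the hypothesis that an optimal rule lies in a class that omits some variables.
- **An exact condition for consistency (Theorem 2).** For two arms and any algorithm, the equivalence of the arms can be refuted consistently if and only if the algorithm never freezes. Freezing means that the squared reward gaps of its departures from some fixed rule have a finite sum.
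- **An impossibility result for standard algorithms (Theorem 3).** LinUCB and linear Thompson sampling freeze under the usual diversity condition. Consistent robust tests for them therefore do not exist, even when the true model is linear and the treatment effect is large.

### 1.1 Related Works on Robust Inference

Most model-free methods weight each round by its own propensity (Chen, Lu and Song, 2021; Hadad et al., 2021; Bibaut et al., 2021; Kim, Yang and Kim, 2022; Guo and Xu, 2025). They give sufficient conditions, which include a lower bound on the propensities. Guo and Xu (2025) also show that LinUCB can fail to converge under misspecification, which breaks the normality of a weighted estimator. Theorem 3 concerns all tests, and applies when LinUCB does converge. The randomization tests of Nair and Janson (2023) can be valid for deterministic algorithms, but their best possible power has not been characterized.

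Other work chooses the algorithm to balance regret against inference (Yao et al., 2021; Simchi-Levi and Wang, 2023), whereas we treat each algorithm as it stands. Krishnamurthy, Wu and Syrgkanis (2018) show that deterministic algorithms suffer linear regret when an adaptive adversary sets the baseline reward. Our environments are i.i.d., and our lower bounds include randomized algorithms. We know of no earlier optimal exponent, or necessary and sufficient condition, for model-free testing with a general adaptive algorithm.

Several ingredients are borrowed. Averaging over logging policies appears in Agarwal et al. (2017) and, for convergent adaptive designs, in Kato (2021). When the allocation is known in advance, our likelihood ratio is essentially that of Turner, Ly and Grünwald (2024) and Grünwald, Henzi and Lardy (2024). Here the average policy depends on the rewards being tested, and we handle this with Maurey's sampling argument (Pisier, 1981). The variance argument in Lemma 3 resembles stochastic localization (Eldan, 2013). The growth of the design matrix in Theorem 3 follows the reasoning of Hao, Lattimore and Szepesvári (2020) and Papini et al. (2021).

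## 2 Preliminaries

### 2.1 Problem Formulation

Contexts $x_t$ are i.i.d. with law $P_X$ on a standard Borel space. A *policy* maps contexts to probability vectors on the arms $[N]=\{1,\dots,N\}$. A *rule* maps contexts to arms.

At time $t$ the agent holds a policy $\pi_t$, which is a known measurable function of the history $\mathcal F_{t-1}$. It draws $a_t\sim\pi_t(x_t)$ and receives $r_t\in\{0,1\}$ with conditional mean $m_{a_t}(x_t)$. The *environment* $(P_X,m)$ is unknown, and $m=(m_1,\dots,m_N)$ is only assumed measurable. We write $P$ for the law of the whole trajectory, and
$$\bar\pi=\frac1T\sum_{t=1}^T\pi_t$$
for the average policy.

### 2.2 Notations

For a probability vector $p$, we write $p\cdot v$, $\mathrm{Var}_p(v)$ and $\mathrm{Cov}_p(v,v')$ for moments over an arm drawn from $p$. They are applied pointwise in $x$. Let $\ell(r;u)=u^r(1-u)^{1-r}$, and let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence. For a function $f(x,a,r)$, define
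$$S(f)=\sum_{t=1}^Tf(x_t,a_t,r_t),\qquad M(f)=T\int\sum_{i,r}\bar\pi_i(x)\,\ell(r;m_i(x))\,f(x,i,r)\,dP_X .$$
For nonrandom $f$ we have $M(f)=\sum_t\mathbb E[f(x_t,a_t,r_t)\mid\mathcal F_{t-1}]$. We also put
$$\|v\|^2=T\int\mathrm{Var}_{\bar\pi}(v)\,dP_X .$$
Suprema over function classes are assumed measurable.

### 2.3 Hypotheses without a Reward Model

We consider two null hypotheses.

- $H_\emptyset$: $m_1=\dots=m_N$ almost everywhere.
- $H_{\mathcal R}$, for $N=2$: some rule $\rho$ in a given class $\mathcal R$ picks an optimal arm almost everywhere.

To assess variable $j$, one takes for $\mathcal R$ a class of rules that ignore it, such as the linear rules with $\theta_j=0$.

A test is *robust with level $\alpha$* if it rejects with probability at most $\alpha$ in every environment of the null. The test may use its knowledge of the algorithm. A sequence of tests is *consistent* at an environment if its level tends to 0 and its power there tends to 1.

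The hypothesis $H_\emptyset$ is contained in $H_{\mathcal R}$. It is also contained in the hypothesis $\theta_j^*=0$ of Kim, Yang and Kim (2022), because their penalized optimum is zero when the arms are equivalent. Impossibility results for $H_\emptyset$ therefore apply to both.

To treat the two nulls together, define for a vector-valued function $v$
$$v^\rho_i(x)=\max\{v_i(x),v_{\rho(x)}(x)\}.$$
With two arms, $v^\rho(x)$ is a constant vector if $\rho(x)$ maximizes $v(x)$, and equals $v(x)$ otherwise. For $H_\emptyset$ we set $\mathcal R=\{\emptyset\}$ and $v^\emptyset=v$. In either case, if the null holds through $\rho$, then
$$\mathrm{Cov}_p(v^\rho,m)\le0\quad\text{almost everywhere, for all }v\text{ and }p.\tag{1}$$

### 2.4 Inference from Bandit Feedback Data

Fix $\eta\in(0,1/2)$. We use the following special case of a theorem of Kabanov, Liptser and Shiryaev (1977).

**Lemma 1.** *Let $P$ and $Q$ be trajectory laws with the same conditional laws for contexts and arms. Suppose that the conditional means of $r_t$ given $(\mathcal F_{t-1},x_t,a_t)$ are $p_t$ and $q_t$, both in $[\eta,1-\eta]$. Let $E=\{\sum_t(p_t-q_t)^2<\infty\}$. Then $P(\cdot\cap E)\ll Q$ and $P(\cdot\cap E^c)\perp Q$.*

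*Proof.* Under $P$, the log likelihood ratio equals $\sum_t\mathrm{kl}(p_t,q_t)$ plus a martingale with predictable variance at most $\eta^{-2}\sum_t(p_t-q_t)^2$. Also
$$2(p-q)^2\le\mathrm{kl}(p,q)\le\eta^{-2}(p-q)^2.\tag{2}$$
By martingale convergence and the martingale strong law, the ratio has a finite limit on $E$ and tends to infinity on $E^c$. The singular part of $P$ is its restriction to the event where the ratio tends to infinity. ∎

## 3 Proposed Test

### 3.1 Test Statistic

The compatible critic of Sutton et al. (1999) and Kim, Yang and Kim (2022) subtracts a policy-weighted mean from the prediction for each arm. If the current policy is deterministic, centering at it leaves zero for the pulled arm. We center at $\bar\pi$ instead, so that changes of policy over time serve as randomization.

Let $\mathcal W$ be a class of critics with values in $[\eta,1-\eta]^N$. Define
$$\Lambda(v)=\sum_{t=1}^T\log\frac{\ell(r_t;v_{a_t}(x_t))}{\ell(r_t;\bar\pi(x_t)\cdot v(x_t))},\qquad \Lambda_T=\inf_{\rho\in\mathcal R}\sup_{w\in\mathcal W}\Lambda(w^\rho).$$
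The corresponding information is
$$I_T(\rho)=T\int\sum_i\bar\pi_i\,\mathrm{kl}(m_i^\rho,\bar\pi\cdot m^\rho)\,dP_X,\qquad I_T=\inf_{\rho\in\mathcal R}I_T(\rho).$$
For $H_\emptyset$, $I_T/T$ is the conditional mutual information of arm and reward given the context, under $\bar\pi$. For $H_{\mathcal R}$, only the contexts where $\rho$ errs contribute to $I_T(\rho)$.

### 3.2 Computation

> **Algorithm 1 (Average-policy critic test).**
> 1. Run the bandit algorithm unchanged, and store $\pi_1,\dots,\pi_T$.
> 2. Evaluate $\bar\pi$ at $x_1,\dots,x_T$ and compute $\Lambda_T$.
> 3. Reject if $\Lambda_T>(1+\varepsilon)\log(1/\alpha)+C\kappa$, with $\kappa$ as in Assumption 2 and $C$ as in Theorem 1.

Step 2 needs $T^2$ policy evaluations and a possibly nonconvex optimization. We have not optimized $C$.

### 3.3 Validity and Optimality

**Assumption 1.** In the environment where power is evaluated, $\eta\le m_i\le1-\eta$ for all $i$.

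**Assumption 2.** For every history, $\pi_1,\dots,\pi_T$ belong to a known class $\mathcal P$. Each coordinate of $\mathcal P$ and of $\mathcal W$ has pseudo-dimension at most $V\ge1$, and $\mathcal R$ has VC dimension at most $V$. We put $\kappa=NV\log(NT)$.

Assumption 1 does not restrict the null. With two arms and $d$ features, the policy class has $V=O(d)$ for softmax and $\epsilon$-greedy algorithms, and $V=O(d^2)$ for LinUCB and linear Thompson sampling.

We first state a uniform deviation bound, which is proved in the Supplementary Material.

**Lemma 2.** *Let Assumption 2 hold, and fix $K\ge1$, $k\in\mathbb N$ and $\varepsilon\in(0,1)$. For $\xi\in\Xi=\mathcal W\times\mathcal R\times\mathcal P^k$, let $f_\xi(x,a,r)=\psi(x,a,r,\xi(x))$. Suppose that $|\psi|\le K$ and that $\psi$ is $K$-Lipschitz, for the $\ell_1$ norm, in the real coordinates of $\xi(x)$.*

*There is $C=C(K,k,\varepsilon)$ with the following property. In every environment there is a nonrandom $\Xi_0\subset\Xi$ with $\log|\Xi_0|\le C\kappa$ such that, with probability at least $1-\delta$, all $\xi\in\Xi$ satisfy*
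$$S(f_\xi)\le M(e^{f_\xi}-1)+(1+\varepsilon)\log(1/\delta)+C\kappa,\tag{3}$$
$$\min_{\xi'\in\Xi_0}|S(f_\xi)-S(f_{\xi'})|\le\varepsilon\log(1/\delta)+C\kappa.\tag{4}$$

Write $L=\kappa+\log(1/\delta)$. Apply (3) to $\pm\lambda f_\xi$ for a fixed $\lambda>0$ with $\lambda\sup|\psi|\le1$, and use $e^z\le1+z+z^2$ for $|z|\le1$. This gives, with probability at least $1-\delta$ and with $C$ now depending on $\lambda$,
$$|S(f_\xi)-M(f_\xi)|\le\lambda M(f_\xi^2)+CL\quad\text{for all }\xi.\tag{5}$$

**Theorem 1 (Optimal evidence).** *Let Assumption 2 hold. For each $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\eta)$ such that the following hold for either null and all $\alpha,\delta\in(0,1)$.*

*(a) Algorithm 1 is robust with level $\alpha$.*

*(b) If $m\in\mathcal W$, then $\Lambda_T\ge(1-\varepsilon)I_T-CL$ with probability at least $1-\delta$.*

*(c) Under Assumption 1, every robust level-$\alpha$ test $\phi$ satisfies, for all $J\ge0$,*
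$$\mathbb E[\phi\,1\{I_T\le J\}]\le\delta+\alpha\exp\{(1+\varepsilon)J+CL\}.$$

*Proof.* The policy $\bar\pi$ lies in the convex hull of $\mathcal P$, which may have infinite pseudo-dimension. We therefore approximate it by short averages.

Given the data, draw $s_1,\dots,s_k$ independently and uniformly from $[T]$. Write $\mathbb E^\circ$ for the average over these draws. For $v=w^\rho$, set
$$p=\frac1k\sum_j\pi_{s_j},\qquad u=p\cdot v,\qquad\bar u=\bar\pi\cdot v,$$
$$y=v_a-u,\qquad y_1=v_a-\pi_{s_1}\cdot v,\qquad f=\log\frac{\ell(r;v_a)}{\ell(r;u)},\qquad\bar f=\log\frac{\ell(r;v_a)}{\ell(r;\bar u)}.$$
Then $\Lambda(v)=S(\bar f)$ and $|f|\le|y|/\eta$. The functions $f$ and $y_1$ are of the type covered by Lemma 2. Since that lemma is uniform in $\xi$, we may apply it at the realized policies and then average with $\mathbb E^\circ$.

We have $\mathbb E^\circ u=\bar u$. By the law of total variance,
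$$\mathbb E^\circ(u-\bar u)^2=k^{-1}\mathbb E^\circ(\pi_{s_1}\cdot v-\bar u)^2\le k^{-1}\mathrm{Var}_{\bar\pi}(v).\tag{6}$$
Since $M(y^2)=\|v\|^2+T\int(u-\bar u)^2dP_X$, and likewise for $y_1$,
$$M(y^2)\ge\|v\|^2,\qquad\mathbb E^\circ M(y^2)\le2\|v\|^2,\qquad\mathbb E^\circ M(y_1^2)\le2\|v\|^2.\tag{7}$$
The middle term of (6) is also at most $k^{-1}\mathbb E^\circ y_1^2$. The second derivative of $-\log\ell(r;\cdot)$ lies in $[0,\eta^{-2}]$, so pointwise
$$\bar f\le\mathbb E^\circ f\le\bar f+(k\eta^2)^{-1}\mathbb E^\circ y_1^2.\tag{8}$$

*(a)* Let the null hold through $\rho$. Choose $\gamma\in(0,1)$ with $(1+\gamma)/(1-\gamma)\le1+\varepsilon$. By strong concavity there is $c=c(\gamma,\eta)>0$ such that
$$z^{1-\gamma}-1\le(1-\gamma)(z-1)-c(z-1)^2\quad\text{for }z\in[\eta,1/\eta].\tag{9}$$
Now $e^f-1=y(r-u)/\{u(1-u)\}$, whose absolute value is at least $|y|$. Put $h(u)=(\bar\pi\cdot m-u)/\{u(1-u)\}$. Then
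$$M(e^f-1)=T\int\Big\{\frac{\mathrm{Cov}_{\bar\pi}(v,m)}{u(1-u)}+(\bar u-u)h(u)\Big\}dP_X .$$
The first term is nonpositive by (1). For the second, $|h'|\le\eta^{-2}$ and (6) give
$$\mathbb E^\circ(\bar u-u)h(u)=\mathbb E^\circ(\bar u-u)\{h(u)-h(\bar u)\}\le(k\eta^2)^{-1}\mathrm{Var}_{\bar\pi}(v).$$
Take $k\ge1/(c\eta^2)$. By (7) and (9),
$$\mathbb E^\circ M(e^{(1-\gamma)f}-1)\le\{(k\eta^2)^{-1}-c\}\|v\|^2\le0 .$$
Apply (3) to $(1-\gamma)f$, with $\gamma$ in place of $\varepsilon$, and use the first inequality in (8). With probability at least $1-\alpha$,
$$(1-\gamma)\sup_w\Lambda(w^\rho)\le(1+\gamma)\log(1/\alpha)+C\kappa .$$
This proves (a).

*(b)* Let $g=f-y_1^2/(k\eta^2)$. By (7) and (8),
$$\mathbb E^\circ g\le\bar f,\qquad\mathbb E^\circ M(g)\ge M(\bar f)-\frac{2\|v\|^2}{k\eta^2},\qquad\mathbb E^\circ M(g^2)\le\frac{8\|v\|^2}{\eta^4}.$$
Choose $k$ and $\lambda$ with $2/(k\eta^2)+8\lambda/\eta^4\le\varepsilon$, and apply (5) to $g$. With probability at least $1-\delta$, every $v=w^\rho$ satisfies
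$$\Lambda(v)\ge M(\bar f)-\varepsilon\|v\|^2-CL.\tag{10}$$
Take $v=m^\rho$. At each context, either $v=m$ or $\bar f=0$, so $M(\bar f)=I_T(\rho)$. By (2), $I_T(\rho)\ge2\|v\|^2$. This proves (b).

*(c)* Apply Lemma 2 with $\mathcal W=\{m\}$. An index $\xi$ specifies $\rho$ and $k$ policies, whose average we call $p$. Define an environment with context law $P_X$ and means
$$m_i'=m_i-(m_i^\rho-p\cdot m^\rho).$$
Where $m^\rho=m$, all arms now have mean $p\cdot m$. Elsewhere $m'=m$ and $\rho$ is optimal. This environment therefore belongs to the null. Its law $Q_\xi$ satisfies $dP/dQ_\xi=e^{S(f_\xi)}$ on $\mathcal F_T$, where $f_\xi$ is the function $f$ above with $v=m^\rho$.

Take $k$ and $\lambda$ as in (b). By (5), (7) and (8), with probability at least $1-\delta/2$,
$$\mathbb E^\circ S(f)\le I_T(\rho)+\varepsilon\|m^\rho\|^2+CL\le(1+\varepsilon)I_T(\rho)+CL\quad\text{for all }\rho .$$
Some choice of $s_1,\dots,s_k$ does at least as well as the average. Choosing $\rho$ within 1 of the infimum and using (4), we obtain, with probability at least $1-\delta$,
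$$\min_{\xi\in\Xi_0}S(f_\xi)\le(1+\varepsilon)I_T+CL .$$
For any real $z$, a change of measure gives
$$\mathbb E\big[\phi\,1\{\min_{\xi\in\Xi_0}S(f_\xi)\le z\}\big]\le\sum_{\xi\in\Xi_0}e^z\,\mathbb E_{Q_\xi}\phi\le\alpha e^{z+C\kappa}.$$
Taking $z=(1+\varepsilon)J+CL$ proves (c). ∎

**Corollary 1.** *Let $m\in\mathcal W$, and suppose that $I_T/i_T\to1$ in probability for numbers $i_T$ with $i_T/\kappa\to\infty$. Consider the levels $\alpha_T=e^{-\gamma i_T}$. If $\gamma<1$, the power of Algorithm 1 tends to 1 for small enough $\varepsilon$. If $\gamma>1$, the power of every robust test tends to 0.*

This follows from (b) and (c) by letting $T\to\infty$ and then $\delta\to0$.

A correct critic is needed only for the leading constant. Suppose that some $w\in\mathcal W$ has $w_i-w_j=\tau(m_i-m_j)$ for a small $\tau=\tau(\eta)>0$, with an arbitrary baseline. For $v=w^\rho$, the inequality $\log z\ge z-1-C(z-1)^2$ gives $M(\bar f)\ge(4\tau-C\tau^2)\|m^\rho\|^2$. By (2) and (10), $\Lambda_T$ is then at least a constant multiple of $I_T$, less $CL$.

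## 4 Existence of Consistent Tests

Theorem 1 leaves open the range $I_T=O(\log T)$, which is where consistency is decided. We now drop Assumption 2 and give an exact answer for $H_\emptyset$.

For a rule $\rho$, put $g_\rho(x)=m_{\rho(x)}(x)$ and
$$F_\rho=\Big\{\sum_{t=1}^\infty\{m_{a_t}(x_t)-g_\rho(x_t)\}^2<\infty\Big\}.$$
If $g_\rho$ and $g_{\rho'}$ differ on a set of positive measure, then $P(F_\rho\cap F_{\rho'})=0$ by the strong law. Thus, up to null sets, only countably many of these events have positive probability. Let $F$ be their union. On $F$ we say that the algorithm *freezes*.

Let $\beta_T(\alpha)$ be the supremum of the power at $(P_X,m)$ over robust level-$\alpha$ tests of $H_\emptyset$ that use $T$ rounds.

**Theorem 2 (Consistency).** *Let Assumption 1 hold. Suppose either that $N=2$, with an arbitrary algorithm, or that $\bar\pi\cdot m$ converges in probability in $L^2(P_X)$ to a nonrandom function. Then*
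$$\liminf_{T\to\infty}\beta_T(\alpha)\ge1-P(F)\ \text{ for every }\alpha>0,\qquad\lim_{\alpha\downarrow0}\,\sup_T\beta_T(\alpha)=1-P(F).$$
*In particular, a consistent robust test exists if and only if $P(F)=0$.*

As usual for a power envelope, the optimal tests may depend on the alternative. Any algorithm with sublinear expected regret satisfies the convergence condition, with limit $\max_im_i$. For such an algorithm, a consistent robust test exists exactly when the sum of the *squared* instantaneous regrets is almost surely infinite.

Lemma 1 separates $P$ from one null environment at a time. A robust test must separate it from all their mixtures, which is the main step of the proof.

Let $\mathcal G=\{g\in L^2(P_X):\eta\le g\le1-\eta\}$. In the weak topology, $\mathcal G$ is compact and metrizable, and it has the same Borel sets as in the norm topology. Fix a jointly measurable version of $(g,x)\mapsto g(x)$. Let $Q_g$ be the trajectory law when all arms have mean $g$, and put $Q_\nu=\int Q_g\,d\nu(g)$.

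**Lemma 3.** *Let Assumption 1 hold, and let $\nu$ be a probability measure on $\mathcal G$. If $N=2$, or if $\nu$ is a point mass, then $P(\cdot\cap F^c)\perp Q_\nu$.*

*Proof.* Call $g$ *pure* if $g=g_\rho$ for some rule $\rho$. Singularity is preserved under countable sums, so it suffices to treat three cases:

1. $\nu$ is a point mass at a pure function.
2. $\nu$ gives no mass to pure functions.
3. $N=2$, and $\nu$ is nonatomic and concentrated on pure functions.

Case 1 follows from Lemma 1.

For the other cases, draw $G\sim\nu$ and generate the trajectory from $Q_G$. Let $\nu_t$ be the posterior given $\mathcal F_t$, and let $\bar g_t$ be its mean. For bounded $h$, the averages $t^{-1}\sum_{s\le t}r_sh(x_s)$ converge to $\int hG\,dP_X$. A countable dense family of such $h$ shows that $G$ is $\mathcal F_\infty$-measurable up to null sets. Hence $\bar g_t\to G$ in $L^2(P_X)$ almost surely.

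Under $Q_\nu$, the conditional mean of $r_t$ is $q_t=\bar g_{t-1}(x_t)$. Define the predictable quantity
$$D_t=\int\min_i\{\bar g_{t-1}(x)-m_i(x)\}^2dP_X\ \le\ \mathbb E_{Q_\nu}\big[\{m_{a_t}(x_t)-q_t\}^2\mid\mathcal F_{t-1}\big].$$
It is enough to show that $\sum_tD_t=\infty$ almost surely. Lévy's conditional Borel–Cantelli lemma then gives $\sum_t\{m_{a_t}(x_t)-q_t\}^2=\infty$, and Lemma 1, with the two laws exchanged, gives $Q_\nu\perp P$.

In case 2, $D_t$ converges to $\int\min_i(G-m_i)^2dP_X>0$, so the sum diverges.

In case 3, $D_t$ tends to zero. We show that the posterior could not identify $G$ if $\sum_tD_t$ were finite.

Fix $n$. The posterior $\nu_n$ is nonatomic, so there is an $\mathcal F_n$-measurable choice of $A\subset\mathcal G$ with $\nu_n(A)=1/2$. To obtain it, map $\mathcal G$ into $[0,1]$ by a Borel injection and split at the smallest posterior median. The martingale $Z_t=\nu_t(A)$, $t\ge n$, starts at $1/2$ and converges to $1\{G\in A\}$. Bayes' rule gives
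$$Z_t-Z_{t-1}=c_t(x_t)\,\frac{r_t-q_t}{q_t(1-q_t)},\qquad c_t(x)=\mathrm{Cov}_{\nu_{t-1}}\big(g(x),1_A(g)\big).$$
For almost every $x$, the variable $g(x)$ takes only the values $m_1(x)$ and $m_2(x)$. For either $i$, the difference $g(x)-m_i(x)$ therefore has a constant sign, and
$$|c_t(x)|=\Big|\int\{g(x)-m_i(x)\}\{1_A(g)-Z_{t-1}\}\,d\nu_{t-1}\Big|\le|\bar g_{t-1}(x)-m_i(x)| .$$
It follows that
$$\mathbb E_{Q_\nu}[(Z_t-Z_{t-1})^2\mid\mathcal F_{t-1}]\le D_t/\eta^2 .$$

Stop $Z$ just before $\sum_{n<s\le t}D_s$ exceeds $\varepsilon$. This is a stopping time because $D_t$ is predictable. The stopped martingale has variance at most $\varepsilon/\eta^2$. On the event that it is never stopped, its squared distance from $1/2$ tends to $1/4$. Thus
$$Q_\nu\Big(\sum_{t>n}D_t\le\varepsilon\Big)\le4\varepsilon/\eta^2 .$$
Letting $n\to\infty$ and then $\varepsilon\to0$ gives $Q_\nu(\sum_tD_t<\infty)=0$. ∎

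*Proof of Theorem 2.* **Upper bound.** We may assume $P(F)>0$. Let $\bar Q$ be a mixture, with positive weights, of the countably many $Q_{g_\rho}$ with $P(F_\rho)>0$. By Lemma 1, $P(\cdot\cap F)$ has a density $h$ with respect to $\bar Q$. For every $K>0$, a robust level-$\alpha$ test at any horizon satisfies
$$\mathbb E_P\phi\le1-P(F)+K\alpha+\mathbb E_{\bar Q}[h1\{h>K\}].\tag{11}$$
Let $\alpha\to0$ and then $K\to\infty$.

**A family of robust tests.** Write $z_t=(x_t,r_t)$. For $B\in\mathcal F_n$, let $k_B(z_1,\dots,z_n)$ be the probability of $B$ when the algorithm is fed these contexts and rewards, whichever arms it pulls. For a function $k$ of $n$ pairs, let $U_T(k)$ be its average over all ordered $n$-tuples of distinct rounds in $[T]$. Consider the test
$$\phi_B=1_B\,1\{U_T(k_B)\le\alpha\}.$$
In any environment of $H_\emptyset$, the $z_t$ are i.i.d., and $k_B(z_1,\dots,z_n)$ is the conditional probability of $B$ given $z_1,\dots,z_T$. By symmetry,
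$$\mathbb E\phi_B=\mathbb E\big[U_T(k_B)\,1\{U_T(k_B)\le\alpha\}\big]\le\alpha .$$
By Markov's inequality, the power of $\phi_B$ is at least
$$P(B)-\mathbb E_PU_T(k_B)/\alpha.\tag{12}$$

**Lower bound.** Take any subsequence of horizons. By compactness, along a further subsequence the law of $\bar\pi\cdot m$ under $P$ converges to a probability measure $\nu$ on $\mathcal G$. Under the convergence condition, $\nu$ is a point mass.

Let $\omega$ be the product of $P_X$ and counting measure on $\{0,1\}$. We claim that, along this subsequence, every $k\in L^1(\omega^n)$ satisfies
$$\mathbb E_PU_T(k)\longrightarrow\iint k(z_1,\dots,z_n)\prod_{j=1}^n\ell(r_j;g(x_j))\,d\omega^n\,d\nu(g).\tag{13}$$

First let $k=\prod_jk_j(z_j)$ with bounded factors. Then $U_T(k)=\prod_j\{S(k_j)/T\}+O(1/T)$. Each $\{S(k_j)-M(k_j)\}/T$ tends to zero in mean square. Moreover,
$$M(k_j)/T=\int k_j(x,r)\,\ell(r;(\bar\pi\cdot m)(x))\,d\omega$$
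is a weakly continuous function of $\bar\pi\cdot m$. This proves (13) for products.

The contexts of distinct rounds are independent, so any $n$ distinct pairs have density at most 1 with respect to $\omega^n$. Both sides of (13) are therefore linear functionals of norm at most 1 on $L^1(\omega^n)$. Products span a dense subspace, which proves the claim.

By Lemma 3 and approximation by events of finite horizon, for every $\varepsilon>0$ there are $n$ and $B\in\mathcal F_n$ with
$$P(B)\ge1-P(F)-\varepsilon,\qquad Q_\nu(B)\le\varepsilon\alpha .$$
For $k=k_B$, the limit in (13) is $Q_\nu(B)$. By (12), the limiting power along the subsequence is at least $1-P(F)-2\varepsilon$. This proves the lower bound.

If $P(F)=0$, letting $\alpha$ decrease slowly enough with $T$ gives a consistent sequence. If $P(F)>0$, (11) rules one out. ∎

Two examples show that Theorem 2 does not follow from the earlier results.

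**Bounded information does not imply freezing.** Let $x_t$ be uniform on $[0,1]$ and $m=(1/4,3/4)$. From round 2 on, pull the second arm exactly when $x_t>x_1$. Then $I_T$ is bounded. However, no fixed rule is reached with positive probability, so a consistent test exists. The term $\kappa$ in Theorem 1(c) therefore cannot be replaced by a constant.

**Separation from each null does not imply testability.** Remove the contexts, and allow one arm for each rational mean in $[1/4,3/4]$. Pull the arm whose mean is the posterior mean of a common success probability, under the uniform prior $\nu$ on that interval. Then $P$ is singular to every $Q_g$. Yet $P=Q_\nu$, so no robust test has power above its level. Lemma 3 shows that this cannot happen with two arms.

## 5 Application to LinUCB and Thompson Sampling

Let $N$ be arbitrary. Suppose that the context determines features $b_{t,i}\in\mathbb R^d$ with $\|b_{t,i}\|_2\le1$, and that $m_i(x_t)=b_{t,i}^\top\mu^*$. Put
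$$B_t=I+\sum_{s\le t}b_{s,a_s}b_{s,a_s}^\top,\qquad\hat\mu_t=B_t^{-1}\sum_{s\le t}b_{s,a_s}r_s .$$
An *index algorithm* pulls an arm that maximizes $b_{t,i}^\top\hat\mu_{t-1}+\zeta_{t,i}$, where
$$|\zeta_{t,i}|\le\gamma_t\,(b_{t,i}^\top B_{t-1}^{-1}b_{t,i})^{1/2}\quad\text{and}\quad\gamma_t=O(\log t)\text{ almost surely}.$$
This includes the greedy algorithm, LinUCB (Abbasi-Yadkori, Pál and Szepesvári, 2011) and linear Thompson sampling (Agrawal and Goyal, 2013), in their anytime forms.

**Assumption 3.** The optimal arm is almost surely unique. Its feature vector $b_t^*$ has a positive definite second moment matrix. The gap $\Gamma_t$ between the two best means satisfies $\mathbb E\log^2(1/\Gamma_t)<\infty$.

For example, give each arm its own distinct affine model in a bounded covariate with bounded density. Then Assumption 3 holds as soon as each arm is the best one for a positive fraction of contexts. This is the situation in which personalization is useful.

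Let $\Delta_t=\max_im_i(x_t)-m_{a_t}(x_t)$. Let
$$\mathcal L=\Big\{\liminf_T\frac1T\sum_{t\le T}\Delta_t=0\Big\}$$
be the event that the algorithm learns. Sublinear expected regret implies $P(\mathcal L)=1$. A sublinear regret bound with confidence $1-\delta$, as in the papers just cited, implies $P(\mathcal L)\ge1-\delta$.

Let $Q^*$ be the trajectory law when *every* arm has mean $\max_ib_{t,i}^\top\mu^*$. In that environment no arm is better than another and no variable is useful.

**Theorem 3 (Impossibility).** *Under Assumptions 1 and 3, every index algorithm satisfies $\sum_t\Delta_t^2<\infty$ almost surely on $\mathcal L$. Consequently:*

*(a) For every $\varepsilon>0$ there is $\alpha>0$, independent of the horizon, such that every test with $\mathbb E_{Q^*}\phi\le\alpha$ has $\mathbb E_P\phi\le\varepsilon+P(\mathcal L^c)$.*

*(b) If $P(\mathcal L)>0$, then no robust test of $H_\emptyset$, or of any hypothesis containing it, is consistent. Moreover, $Q^*(\hat\mu_t\to\mu^*)>0$.*

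*Proof.* By Theorem 2 of Abbasi-Yadkori, Pál and Szepesvári (2011), with probability at least $1-\delta$, all $t$ satisfy
$$\|B_t^{1/2}(\hat\mu_t-\mu^*)\|_2\le\sqrt{d\log(1+t)+2\log(1/\delta)}+\|\mu^*\|_2 .$$
The left side is therefore $O(\sqrt{\log t})$ almost surely. Comparing the index of the pulled arm with that of the optimal arm gives, for a finite random $K$ and all large $t$,
$$\Delta_{t+1}\le K\log t\big/\sqrt{\lambda_{\min}(B_t)}.\tag{14}$$

Choose $\sigma,c>0$ with $\mathbb E[b_t^*b_t^{*\top}1\{\Gamma_t>\sigma\}]\succeq3cI$. Let $n_t$ count the rounds $s\le t$ with $\Delta_s>\sigma$. Every other round with $\Gamma_s>\sigma$ uses the optimal arm. The strong law then gives, for all large $t$,
$$B_t\succeq(2ct-n_t)I .$$
If $t$ is large and $n_t\le ct$, then (14) implies $\Delta_{t+1}\le\sigma$, so $n_{t+1}=n_t\le c(t+1)$. On $\mathcal L$, the inequality $n_t\le ct$ holds for arbitrarily large $t$. By induction it holds from some time on.

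Thus, on $\mathcal L$, we have $\hat\mu_t\to\mu^*$ and $\Delta_t=O(\log t/\sqrt t)$.

For a fixed integer $K'$ and $\Delta\in(0,1]$, the number of $t\ge2$ with $\Delta\le K'\log t/\sqrt t$ is at most $C_{K'}\Delta^{-2}\log^2(e/\Delta)$. Write $\Delta_{t,i}$ for the gap of arm $i$ at time $t$. Since the contexts are identically distributed,
$$\mathbb E\sum_{t\ge2}\sum_i\Delta_{t,i}^2\,1\{\Delta_{t,i}\le K'\log t/\sqrt t\}\le NC_{K'}\,\mathbb E\log^2(e/\Gamma_1)<\infty .$$
This holds for every $K'$, so $\sum_t\Delta_t^2<\infty$ almost surely on $\mathcal L$.

Lemma 1 now gives $P(\cdot\cap\mathcal L)\ll Q^*$. Part (a) follows as in (11), and it excludes consistency. The event $\{\hat\mu_t\to\mu^*\}$ has positive measure under $P(\cdot\cap\mathcal L)$, and hence under $Q^*$. ∎

The null reward function in Theorem 3 is convex and Lipschitz in the features. Only this one null environment is used, so the result also covers tests whose validity is asymptotic and pointwise. By part (b), the algorithm can report stable nonzero coefficients when its choices have no effect.

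Little exploration is needed to restore consistency. With two arms that are not equivalent, a probability floor $\epsilon_t$ with $\sum_t\epsilon_t=\infty$ prevents freezing, by the conditional Borel–Cantelli lemma. Theorem 2 then gives a consistent test of $H_\emptyset$, and Theorem 1 bounds the evidence that this exploration provides.

## 6 Conclusion

The model-free evidence in bandit data is governed by the time-averaged policy. Centering the critic at that policy gives a robust test with the optimal exponent, even for deterministic and nonconvergent algorithms. With two arms, the equivalence of the arms can be refuted consistently exactly when the algorithm does not freeze. LinUCB and linear Thompson sampling do freeze in the diverse linear environments where they learn fastest.

The results assume i.i.d. contexts and binary rewards, and the hypothesis $H_{\mathcal R}$ is treated for two arms only. We do not know whether Theorem 2 holds for every finite $N$ without the convergence condition. The only missing step is case 3 of Lemma 3. A less conservative calibration of Algorithm 1 would also be useful in practice.

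## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Agarwal, A., Basu, S., Schnabel, T. and Joachims, T. (2017). Effective evaluation using logged bandit feedback from multiple loggers. *KDD*.
- Agrawal, S. and Goyal, N. (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML*.
- Bibaut, A., Dimakopoulou, M., Kallus, N., Chambaz, A. and van der Laan, M. (2021). Post-contextual-bandit inference. *NeurIPS*.
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
- Chen, H., Lu, W. and Song, R. (2021). Statistical inference for online decision making: in a contextual bandit setting. *JASA* 116.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23.
- Grünwald, P., Henzi, A. and Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. *JASA* 119.
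- Guo, Y. and Xu, Z. (2025). Statistical inference for misspecified contextual bandits. arXiv:2509.06287.
- Hadad, V., Hirshberg, D., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.
- Hao, B., Lattimore, T. and Szepesvári, C. (2020). Adaptive exploration in linear contextual bandit. *AISTATS*.
- Kabanov, Y., Liptser, R. and Shiryaev, A. (1977). On the question of absolute continuity and singularity of probability measures. *Math. USSR-Sbornik* 33.
- Kato, M. (2021). Adaptive doubly robust estimator from non-stationary logging policy under a convergence of average probability. Preprint.
- Kim, G.-S., Yang, H.-J. and Kim, J. P. (2022). Robust tests in online decision-making. arXiv:2208.09819.
- Krishnamurthy, A., Wu, Z. S. and Syrgkanis, V. (2018). Semiparametric contextual bandits. *ICML*.
- Nair, Y. and Janson, L. (2023). Randomization tests for adaptively collected data. Preprint.
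- Papini, M., Tirinzoni, A., Restelli, M., Lazaric, A. and Pirotta, M. (2021). Leveraging good representations in linear contextual bandits. *ICML*.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
- Rosenblum, M. and van der Laan, M. (2009). Using regression models to analyze randomized trials: asymptotically valid hypothesis tests despite incorrectly specified models. *Biometrics* 65.
- Simchi-Levi, D. and Wang, C. (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*.
- Sutton, R., McAllester, D., Singh, S. and Mansour, Y. (1999). Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*.
- Turner, R., Ly, A. and Grünwald, P. (2024). Generic E-variables for exact sequential k-sample tests that allow for optional stopping. *J. Statist. Plann. Inference* 230.
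- Yao, J., Brunskill, E., Pan, W., Murphy, S. and Doshi-Velez, F. (2021). Power constrained bandits. *Machine Learning for Healthcare*.

## Supplementary Material

### A Proof of Lemma 2

Constants depend only on $K$, $k$ and $\varepsilon$. If $V>T$, both claims are immediate with a one-element $\Xi_0$, because all sums are $O(T)$. We therefore assume $V\le T$.

**Rounding.** Round each real coordinate of $\xi(x)$ down to a multiple of $1/(NT)$. By Sauer's lemma, the rounded functions take at most
$$\Pi(j)=(jNT+1)^{(k+2)NV}$$
patterns on any $j$ contexts. Let $A_{\xi,\xi'}$ be the set where the rounded versions of $\xi$ and $\xi'$ differ. These sets have at most $\Pi(j)^2$ traces on $j$ points. Outside $A_{\xi,\xi'}$,
$$|f_\xi-f_{\xi'}|\le K(k+1)/T.\tag{A.1}$$

**A nonrandom net.** Put $n=T\lceil e^{2K/\varepsilon}\rceil$ and $\sigma=1/(2n)$. We use the double-sample bound of Blumer et al. (1989). For $j\ge8/\sigma$, the probability that some $A_{\xi,\xi'}$ of measure greater than $\sigma$ misses all of $j$ independent draws from $P_X$ is at most
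$$2\,\Pi(2j)^2\,2^{-\sigma j/2}.$$
This is less than 1 for $j=\lceil C(NT)^4\rceil$. Fix a sample of that size that meets every such set, and let $\Xi_0$ contain one representative of each pattern on it. Then $\log|\Xi_0|\le C\kappa$, and every $\xi$ has a representative $\xi'$ with $P_X(A_{\xi,\xi'})\le\sigma$. By (A.1),
$$|M(e^{f_\xi}-1)-M(e^{f_{\xi'}}-1)|\le C.\tag{A.2}$$

**Contexts in the disagreement sets.** Suppose that some $A_{\xi,\xi'}$ of measure at most $\sigma$ contains at least $J$ of $x_1,\dots,x_T$. With conditional probability at least $1/2$, it contains none of $n$ further independent contexts.

Given the pooled sample, there are at most $\Pi(T+n)^2$ traces. By exchangeability, a trace with at least $J$ points lies entirely among the first $T$ with probability at most $\{T/(T+n)\}^J\le e^{-2KJ/\varepsilon}$. The supposed event therefore has probability at most
$$2\,\Pi(T+n)^2e^{-2KJ/\varepsilon}.$$
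Take the least integer $J$ that makes this at most $\delta/2$. Together with (A.1), this shows that with probability at least $1-\delta/2$, every $\xi$ and its representative satisfy
$$|S(f_\xi)-S(f_{\xi'})|\le K(k+1)+2KJ\le\varepsilon\log(1/\delta)+C\kappa.\tag{A.3}$$
This proves (4).

**The exponential bound.** For nonrandom $f$,
$$\mathbb E[e^{f(x_t,a_t,r_t)}\mid\mathcal F_{t-1}]\le\exp\big(\mathbb E[e^{f(x_t,a_t,r_t)}-1\mid\mathcal F_{t-1}]\big),$$
so $\mathbb E\exp\{S(f)-M(e^f-1)\}\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$S(f_{\xi'})\le M(e^{f_{\xi'}}-1)+\log(2|\Xi_0|/\delta)\quad\text{for all }\xi'\in\Xi_0 .$$
Combining this with (A.2) and (A.3) proves (3). ∎
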